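# Error Correction in a Sparse Associative Memory Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Komlós and Paturi on radius of attraction, residual error, and rate of convergence in the Hopfield model on a regular graph. One tail estimate and one union bound show that a small set of neurons receives nearly the expected total weight from the whole network, and little weight from any small set. The convergence theorem follows from these two facts by a deterministic argument, as do its companions on asynchronous convergence and energy barriers.

## 1. INTRODUCTION

An *associative memory* is a system that recovers a stored item from a corrupted copy. We are concerned with Hopfield's model [4] of such a system, when each neuron is connected to only some of the others.

The neurons are the vertices of a simple $d$-regular graph $G$ with vertex set $V$, $|V|=n$, and adjacency matrix $A$. A *state* is a vector $x\in\{-1,1\}^V$, and distances between states are Hamming distances. The stored items, or *fundamental memories*, are $m$ independent, uniformly distributed states $v^1,\dots,v^m$. They determine the weights
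$$W_{jk}=A_{jk}\sum_{i=1}^m v^i_jv^i_k .$$

To update neuron $j$ is to replace $x_j$ by the sign of $(Wx)_j$, where zero has sign $+1$. A *synchronous* step updates all neurons at once. In *asynchronous* operation they are updated one at a time, in any order in which each occurs infinitely often. A state that no update changes is *stable*. The *energy* of $x$ is $\mathscr E(x)=-\frac12(x,Wx)$.

Three questions arise: how many errors the system tolerates, how many it leaves uncorrected, and how long it takes. Errors are always understood in the *worst case*, so they may be placed by someone who knows all the memories.

## 2. PREVIOUS RESULTS

For the complete graph, McEliece, Posner, Rodemich, and Venkatesh [8] analyzed random errors, Newman [9] found energy barriers when $m$ is proportional to $n$, and Komlós and Paturi [5] treated worst-case errors. For other graphs, the closest results are the following.

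- Komlós and Paturi [6] proved that on a regular graph with small nontrivial eigenvalues the system tolerates a linear number of arbitrary errors, and they bounded the residual error and the time. Their Theorem 1, and its companions Theorems 2 and 3, are the results we prove here.

- Löwe and Vermet [7] extended the statement on exact recovery to irregular graphs. They quote the probabilistic and spectral tools of [6] and prove a one-step lemma of the same type, whose bound is a maximum of five terms.

We know of no other proof. The one in [6] first bounds a moment generating function by enumerating unions of cycles, and estimates the eigenvalues of several kinds of subgraphs. It then splits the noise into three sums, each with its own union bound. This leads to five conditions relating the numbers of errors before and after a step, and to a recurrence with a logarithmic factor, which is solved in a further lemma. The energy barrier takes a fourth union bound.

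## 3. THE ARGUMENT—SUMMARY

From [6] we keep the separation of signal from noise, the idea of summing the inputs of the neurons that end up wrong, the union bound over sets of errors, and the use of an energy barrier. The savings come from three changes.

- *One size in place of two.* We estimate the weight between two sets in terms of a common bound $s$ on their sizes. There are then no conditions linking the old and new numbers of errors. One computation, used at two scales, gives everything that the dynamics and the energy require.

- *A contraction factor without logarithms.* We choose this factor in advance, so that it cancels from the probability estimate. The running time can be read off from its definition.

- *Comparison in place of enumeration.* The moments of a random sign are at most those of a normal variable. This replaces the counting of cycles, and it applies to overlapping sets without any splitting into cases.

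The comparison is classical. It goes back to Hanson and Wright [3], and Lemma 1 below is a case of their inequality (see also [10]); it takes the place of Theorem 4 of [6]. Deducing error correction from a static expansion property is familiar from the expander codes of Sipser and Spielman [11]. We prove everything we use.

## 4. SPECTRA OF GRAPHS

Let $d=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and put $\mu=\max_{i\ge2}|\lambda_i|$. Since $A$ has trace zero, $\mu>0$. We write $\|\cdot\|$ for the operator norm.

For $J,I\subseteq V$, let $A_{J,I}$ be the matrix that agrees with $A$ on $J\times I$ and vanishes elsewhere, and let $a(J,I)$ be the sum of its entries. Then
$$\|A_{J,I}\|\le\mu+\frac dn\sqrt{|J||I|},\qquad a(J,I)\le\|A_{J,I}\|\sqrt{|J||I|}. \tag{1}$$
Indeed, $A$ is the sum of the constant matrix with entries $d/n$ and a matrix of norm $\mu$. Restricted to $J\times I$, the former has norm $\frac dn\sqrt{|J||I|}$ and the latter has norm at most $\mu$. The second inequality follows from $a(J,I)=(\mathbf 1_J,A_{J,I}\mathbf 1_I)$. This is the usual proof of the expander mixing lemma (see [1] and Lemma 2 of [6]), and it is all we need about the spectrum.

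## 5. RESULTS

We fix the constants
$$c=10^{-4},\qquad \beta_0=10^{-6},\qquad \rho_0=10^{-12},$$
which we have not tried to optimize. Let $\beta$ and $\varepsilon$ satisfy
$$\frac{m+\mu}{d}\le\beta\le\beta_0,\qquad \varepsilon=e^{-c/\beta}.$$
The choice $\beta=(m+\mu)/d$ gives the statements of [6]. Put $r=\lfloor\rho_0n\rfloor$ and $\operatorname{Log}x=\max(1,\log x)$; the latter is the truncated logarithm used in [6].

Throughout, $n$ is sufficiently large. Each theorem holds with probability $1-O(1/n)$, simultaneously for all fundamental memories $v$ and all the states it mentions.

**THEOREM 1.** *Let the system run synchronously from a state within distance $\rho_0n$ of $v$.*

(i) *After*
$$O\left(\log\frac1\beta+\frac{1/\beta}{\operatorname{Log}(\beta d/\mu)}\right)=O\left(\log\log\frac1\varepsilon+\frac{\log(1/\varepsilon)}{\operatorname{Log}[d/(\mu\log(1/\varepsilon))]}\right)$$
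*steps its distance from $v$ is less than $\varepsilon n$, and it stays so forever.*

(ii) *If $m+\mu\le cd/\log n$, it converges to $v$ in time*
$$O\left(\log\log n+\frac{\log n}{\operatorname{Log}[d/(\mu\log n)]}\right).$$

(iii) *If, in addition, $\mu=O(d^{1-\xi})$ and $d>(\log n)^{2+\eta}$ for fixed $\xi,\eta>0$, the time is $O(\log\log n+\log n/\log d)$.*

The implied constants in (i) and (ii) are absolute.

**THEOREM 2.** *Run asynchronously from a state within distance $r/2$ of $v$, the system converges to a stable state at distance less than $\varepsilon n$ from $v$. If $m+\mu\le cd/\log n$, that state is $v$.*

**THEOREM 3.** *Every state within distance $r/2$ of $v$ has lower energy than every state at distance $r$ from $v$. No stable state has its distance from $v$ in $[\varepsilon n,r]$.*

## 6. PROOFS

For a fundamental memory $v$ and sets $J,I\subseteq V$, define
$$w(J,I)=\sum_{j\in J}\sum_{k\in I}v_jW_{jk}v_k .$$
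If $v$ were the only memory, this would equal $a(J,I)$. We first bound the difference for one pair of sets, then for all the pairs we need, and then turn to the dynamics.

### 6.1. *Tail Estimate*

**LEMMA 1.** *Let $v=v^\nu$, where $\nu$, $J$, and $I$ are fixed. If $y,z>0$ satisfy*
$$\|A_{J,I}\|\,z\le y/8\qquad\text{and}\qquad m\,a(J,I)\,z\le y^2/8,$$
*then $\mathbf P\big(|w(J,I)-a(J,I)|\ge y\big)\le2e^{-z}$.*

*Proof.* Write $w=w(J,I)$, $a=a(J,I)$, and $M=\frac12(A_{J,I}+A_{J,I}^T)$. The numbers $u^i_j=v_jv^i_j$, $i\ne\nu$, are independent uniform signs, and
$$w-a=\sum_{i\ne\nu}(u^i,Mu^i).$$
The matrix $M$ is symmetric, with nonnegative entries and zero diagonal. Put $t=2z/y$. The eigenvalues $\sigma_j$ of $M$ satisfy
$$\sum_j\sigma_j=0,\qquad \sum_j\sigma_j^2=\sum_{j,k}M_{jk}^2\le a,\qquad t|\sigma_j|\le t\|A_{J,I}\|\le\tfrac14 .$$

Let $u$ be a uniform sign vector and $g$ a standard normal vector. A monomial with an odd exponent has mean zero for both. Any other monomial has mean $1$ for $u$ and at least $1$ for $g$. Hence $0\le\mathbf E(u,Mu)^k\le\mathbf E(g,Mg)^k$ for all $k$. Summing the exponential series and diagonalizing $M$, we get
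$$\mathbf Ee^{\pm t(u,Mu)}\le\mathbf Ee^{t(g,Mg)}=\prod_j(1-2t\sigma_j)^{-1/2}\le\prod_je^{t\sigma_j+2t^2\sigma_j^2}\le e^{2t^2a}.$$
Here the series may be integrated termwise because $t|(g,Mg)|\le|g|^2/4$, and we used $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. By independence and Markov's inequality, the probability in question is at most $2e^{2mt^2a-ty}\le2e^{z-2z}$. ∎

### 6.2. *Weights of Small Sets*

Call an integer $s$ *admissible* if $\varepsilon n\le s\le r$. Since $\varepsilon\le e^{-100}$, both $\lceil\varepsilon n\rceil$ and $r$ are admissible. Our contraction factor is
$$\theta_s=\max\left\{\left(\frac{\mu}{\beta d}\right)^{1/2},\ \left(\frac sn\right)^{1/4}\right\}\le1 .$$

**MAIN LEMMA.** *With probability at least $1-4/n$, for every fundamental memory, every admissible $s$, and all sets $J,I$ of size at most $s$,*
$$\big|w(J,V)-d|J|\big|\le ds/10, \tag{2}$$
$$|w(J,I)|\le\theta_s\,ds/9. \tag{3}$$

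*Proof.* Fix $s$, and put $\rho=s/n$ and $b=\beta+\sqrt\rho$. As $\varepsilon\le\rho\le\rho_0$, our constants give
$$b\log(e/\rho)\le\beta_0+c+\sqrt{\rho_0}\log(e/\rho_0)\le1/4000. \tag{4}$$
We have $m\le bd$ and $\mu+\rho d\le\theta_s^2bd$. By (1) and regularity,
$$\|A_{J,V}\|\le bd,\quad a(J,V)=d|J|\le ds,\qquad \|A_{J,I}\|\le\theta_s^2bd,\quad a(J,I)\le\theta_s^2bds .$$
Let $\tau=1$ for a pair $(J,V)$, and $\tau=\theta_s$ for a pair $(J,I)$. In both cases the norm is at most $\tau bd$ and the sum of the entries is at most $\tau^2ds$. So Lemma 1 applies with
$$y=\frac{\tau ds}{10},\qquad z=\frac{s}{800\,b}.$$
The inequality $|w-a|<y$ gives (2) in the first case. It gives (3) in the second, since $a(J,I)\le\theta_sds/4000$.

There are at most $Q=(e/\rho)^s$ sets of size at most $s$, and hence at most $2Q^2$ pairs. Also $Q\ge n$, and $e^{-z}\le Q^{-5}$ by (4). For a given memory and a given $s$, the probability of failure is therefore at most $4Q^{-3}\le4n^{-3}$. There are at most $n$ memories and at most $n$ values of $s$. ∎

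From now on we assume that (2) and (3) hold.

### 6.3. *Error Correction*

**LEMMA 2.** *Let $s$ be admissible, and let $x$ be within distance $s$ of $v$. After one synchronous step from $x$, the distance from $v$ is less than $\varepsilon n$ or at most $\theta_ss/4$.*

*Proof.* Let $I$ and $I'$ be the sets of errors before and after the step, and suppose that $|I'|\ge\varepsilon n$. Choose $J\subseteq I'$ of size $\min(|I'|,s)$; this size is admissible. Each $j\in J$ has $v_j(Wx)_j\le0$, and summing over $J$ gives $w(J,V)-2w(J,I)\le0$. Using (2) with $|J|$ in place of $s$, and then (3), we obtain
$$\tfrac9{10}\,d|J|\le w(J,V)\le2w(J,I)\le\tfrac29\,\theta_sds .$$
Thus $|J|\le\theta_ss/4<s$, which also shows that $J=I'$. ∎

### 6.4. *Proofs of the Theorems*

*Proof of Theorem* 1(i), (ii). Let $s_t$ be the distance from $v$ at time $t$. If $s_t<\varepsilon n$, then Lemma 2 with $s=\lceil\varepsilon n\rceil$ gives $s_{t+1}<\lceil\varepsilon n\rceil$, that is, $s_{t+1}<\varepsilon n$. So we need only count the steps with $s_t,s_{t+1}\ge\varepsilon n$.

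In such a step the distance decreases, by Lemma 2 with $s=s_t$, and so it remains admissible. More precisely, $\ell_t=\log(n/s_t)$ stays in $[1,c/\beta]$ and satisfies
$$\ell_{t+1}\ge\ell_t+1+\min\left\{\frac{\ell_t}4,\ \frac12\log\frac{\beta d}{\mu}\right\}.$$
Each step thus multiplies $\ell_t$ by at least $5/4$ or adds at least $\frac12\operatorname{Log}(\beta d/\mu)$ to it. The first can happen at most $5\log(1/\beta)$ times, and the second at most $2c/(\beta\operatorname{Log}(\beta d/\mu))$ times. This proves (i), whose two forms agree because $\log(1/\varepsilon)=c/\beta$.

For (ii), take $\beta=c/\log n$, so that $\varepsilon n=1$. ∎

*Proof of Theorem* 3. If $x$ differs from $v$ on a set $I$ with $|I|\le r$, then
$$\mathscr E(x)-\mathscr E(v)=2w(I,V)-2w(I,I).$$
By (2) and (3) with $s=r$, this differs from $2d|I|$ by less than $dr/2$. It is therefore below $3dr/2$ when $|I|\le r/2$, and above $3dr/2$ when $|I|=r$. A state at an admissible distance from $v$ moves closer to $v$ by Lemma 2, so it is not stable. ∎

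*Proof of Theorem* 2. An update that changes $x_j$ lowers the energy by $2|(Wx)_j|$. If this is zero, the change is from $-1$ to $+1$. Hence the system never returns to a state it has left, and it reaches a stable state. Its distance from $v$ changes by at most one per update and, by Theorem 3, never equals $r$. By Theorem 3 again, the final distance is less than $\varepsilon n$. For the last assertion, take $\beta=c/\log n$. ∎

### 6.5. *Part* (iii) *of Theorem* 1

If $d^\xi\ge(\log n)^{1+\delta}$ for a fixed $\delta>0$, then $d/(\mu\log n)\ge d^{\Omega(1)}$, and (iii) is a special case of (ii). This covers $\xi=\frac12$, the value singled out in [6], where no separate argument for (iii) is given. For small $\xi$, however, the bound in (ii) need not imply (iii). We cover that range too, by restricting the union bound to connected sets, a device used by Bilu and Linial [2] for randomly signed graphs.

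We may assume that $\xi\le\frac12$ and, by the case $\delta=1$ above, that $d<(\log n)^{2/\xi}$. Take $\beta=c/\log n$. By Lemma 2, the distance falls below $n/(2d)$ within $O(\log d)=O(\log\log n)$ steps. It suffices to show that each further step multiplies it by $O(\gamma)$, where $\gamma=d^{-\xi/4}$.

Let $S$ be a connected set of $k\le n/d$ vertices, and let $J,I\subseteq S$. Then $\|A_{J,I}\|\le\min(k,\mu+1)$, by the size of the block and by (1). Put $z=4\log n+2k\log(2d)$. Since $\log n\le\sqrt d\le d^{1-\xi}$, for large $n$ we have
$$a(J,I)\le\|A_{J,I}\|\,k\le\|A_{J,I}\|\,z\le k\big(4\log n+2(\mu+1)\log(2d)\big)\le\gamma^2dk .$$
As $m\le d$, we also have $m\,a(J,I)\,z\le dk\,\|A_{J,I}\|\,z\le(\gamma dk)^2$. Lemma 1 with $y=3\gamma dk$ now gives $|w(J,I)|\le4\gamma dk$, except with probability $2e^{-z}$.

Walking around a spanning tree shows that there are at most $nd^{2k}$ choices of $S$, and each has $4^k$ pairs of subsets. Summing over these, over $k$, and over the memories, we find a total failure probability of at most $2/n$.

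Finally, let $J,I$ be any sets of size at most $s\le n/(2d)$. No edge joins two components of the subgraph induced by $J\cup I$. Adding the bounds for these components gives $|w(J,I)|\le8\gamma ds$, which is (3) with $72\gamma\le1$ in place of $\theta_s$. By the proof of Lemma 2, each step now multiplies the distance by at most $18\gamma$, and $O(\log n/\log d)$ further steps reach $v$. ∎
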